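# Transpose-free Newton-like-iterative methods for well-conditioned systems with a fraction of a bit per matrix entry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for Newton-like-iterative methods assume that a convergent splitting is available. We ask how much must be stored to have one, when the matrix can be multiplied by vectors but its transpose cannot. Let $0<\varepsilon\le1$ and $N\ge C\kappa^{12}\varepsilon^{-3}$. For every real $N\times N$ matrix of condition number at most $\kappa$, we construct a splitting stored in $\varepsilon N^2$ bits whose inner iteration halves the error with $O(\kappa^{12}\varepsilon^{-3})$ products. This number is independent of $N$, and $\Omega(1/\varepsilon)$ products are necessary. The main tool simulates the transpose by forward products. Suppose that $\|J\|\le1$, that products are available with a fixed matrix within distance $\omega\le1/2$ of $J$, and that $N\ge C\omega^{-6}$. Then $\Theta(\omega^2N^2)$ bits are necessary and sufficient to apply $J^\top$ to accuracy $1/10$ with at most $N/20$ products. The constructions are randomized, and their cost is measured in products and storage, not in arithmetic operations.

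**Key words:** nonlinear equations; Newton-like-iterative methods; splitting; transpose-free methods; storage; lower bounds

## 1 Introduction

Consider a system of nonlinear equations
$$f(x)=0,\qquad f:D\subseteq R^N\to R^N. \tag{1}$$
A Newton-like-iterative method selects an approximation $A_k$ of $f'(x_k)$ and a nonsingular splitting matrix $B_k$. Starting from $s_k^0=0$, it computes
$$s_k^{j+1}=s_k^j-B_k^{-1}\big(A_ks_k^j+f(x_k)\big),\quad 0\le j<M_k,\qquad x_{k+1}=x_k+s_k^{M_k}. \tag{2}$$
Local convergence was studied by Sherman [1], Ypma [2] and Wu [3], the last two by means of inexact Newton theory [4]. With $H_k=I-B_k^{-1}A_k$, the hypothesis of Ref. [3] on the inner iteration is
$$\|H_k^{M_k}\|\le\nu<1. \tag{3}$$

A principal reason for using Eq. (2) is to avoid storing a matrix or its inverse. The convergence theorems do not say whether Eq. (3) can be met at such a saving. We study this question for general well-conditioned matrices that are accessible through products $v\mapsto A_kv$ alone, as when the products are directional derivatives.

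Two extremes are understood. For bounded condition number, a rounded inverse occupies $O(N^2)$ bits and gives Eq. (3) with a bounded number of products. If nothing is stored, GMRES may need $N$ steps on an orthogonal matrix [5]. Dereziński, Epperly and Meyer [6] proved that every transpose-free algorithm then needs $N/2$ products in the worst case to halve the residual. See Refs. [7-8] for further work on this access model.

The closest intermediate result known to us is the recycling of IDR($s$) [9], described by Neuenhofen [10]. It keeps $O(s)$ vectors and, generically and in exact arithmetic, solves each further system with about $N/s$ products. That termination property counts exact real numbers. It bounds neither the number of digits to be kept nor the change in the matrix that can be tolerated.

We show that an arbitrarily small number of bits per entry suffices for Eq. (3), with a number of products independent of $N$. To our knowledge, even $o(N^2)$ bits together with $o(N)$ products was not previously available for all well-conditioned matrices.

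The construction is modelled on Hellman's method for inverting a function [11], which follows long chains forward and stores only their ends. Fiat and Naor [12] extended that method to all functions, and Oechslin [13] varied the randomization along the chain. Our chains are products of matrices, and we use them to recover a transpose. The proof also borrows Gaussian conditioning [14] and the use of limited independence in sketching [15].

Section 2 treats the simulation of the transpose and its optimal storage. Section 3 derives the splitting, and Section 4 gives the convergence results.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *scheme* consists of a randomized encoder, which turns a reference matrix $J$ into a bit string, and a decoder. The decoder receives the string and a vector $b$, and may form products with a matrix $A$. Arithmetic is exact. Our decoders are deterministic, and the random seed is counted in the string. The lower bounds allow arbitrary Borel encoders and decoders, with free shared randomness and unlimited work space.

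## 2 Inexact transposition

Our main tool is the following theorem.

**Theorem 2.1** Let $0<\eta,\omega\le1/2$ and $N\ge C(\eta\omega)^{-6}$. There is a scheme with the following properties for every $N\times N$ matrix $J$ with $\|J\|\le1$.

The string has at most $C\eta^{-2}\omega^2N^2$ bits, and it is computed with an expected number of at most $C(\eta\omega)^{-2}N$ products with $J$. The decoder applies a matrix $X(A)$ to $b$, using at most $C\eta^{-4}\omega^{-6}$ products with $A$ and $O(1)$ work vectors. Moreover:

(a) For each fixed $A$ with $\|A-J\|\le\omega$, we have $\|X(A)-J^\top\|\le\eta$ with probability at least $1-1/N$.

(b) With probability at least $1-1/N$, the same inequality holds simultaneously for all $A$ with $\|A-J\|\le c\eta^3\omega^7$.

We describe the construction and prove two lemmas before proving the theorem.

**Normalization.** Put $n=2N$, $T=\lceil\omega^{-2}\rceil$ and $\langle Z,Z'\rangle=\operatorname{tr}(Z^\top Z')/n$. Let $\tilde J=J\oplus I_N$ and $\tilde A=A\oplus I_N$, where $\|A-J\|\le\omega$. Define
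$$\mu=\langle\tilde J,\tilde J\rangle^{1/2},\qquad P=\tilde J/\mu,\qquad \rho=\langle\tilde A,P\rangle,\qquad Q=\tilde A/\rho .$$
Then $1/\sqrt2\le\mu\le1$ and $\rho\ge(1-\omega)/\sqrt2$. The matrix $Q-P$ is the component of $(\tilde A-\tilde J)/\rho$ orthogonal to $P$, so $\langle Q-P,Q-P\rangle\le4\omega^2$. Hence
$$\|P\|,\|Q\|\le5,\qquad \langle P,P\rangle=\langle P,Q\rangle=1,\qquad 1\le\alpha:=\langle Q,Q\rangle\le1+5/T. \tag{4}$$

**Parameters.** Set
$$\delta=c_0\eta,\quad d=\lfloor n/T\rfloor,\quad w=\lfloor c_1\delta^2d\rfloor,\quad K=\Big\lceil\frac{C_1n^2}{\delta^2wdT}\Big\rceil,\quad \Lambda=\frac{wKT}{n}.$$
We choose $c_1$ small, then $C_1$ large, and then $c_0$ small. The constants in the error bounds of the two lemmas do not depend on $c_0$. If the constant in the hypothesis on $N$ is large enough, then
$$T\le N^{1/3},\qquad w\ge cN^{2/3},\qquad K\le CT\delta^{-4},\qquad K(T+1)\le n,\qquad \delta^2\Lambda\ge C_1n/d. \tag{5}$$

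**Chains.** A *chain* consists of independent matrices $G_0,\dots,G_T$. Here $G_0$ is $n\times w$, $G_T$ is $d\times n$, and the others are $n\times n$. A matrix with $h$ rows has independent $\mathcal N(0,1/h)$ entries. A *segment* is a product
$$\Psi(Z)=G_jZG_{j-1}\cdots ZG_i,\qquad 0\le i\le j\le T.$$
For $1\le t\le T$, define the segments
$$R_t(Z)=G_{t-1}Z\cdots ZG_0,\qquad L_t(Z)=G_TZ\cdots ZG_t .$$
The *core* of the chain is the $d\times w$ matrix
$$\Phi=G_TPG_{T-1}\cdots PG_0=L_t(P)\,P\,R_t(P). \tag{6}$$
We take $K$ independent chains, store an approximation $\widehat\Phi$ of each core, and put
$$Y(Z)=\frac1\Lambda\sum R_t(Z)\,\widehat\Phi^{\top}L_t(Z). \tag{7}$$
An unmarked sum runs over all chains and all $1\le t\le T$.

Applying $Y(Z)$ to a vector requires no product with $Z^\top$. If $\widehat\Phi=\Phi$, then Eqs. (4) and (6) show that every term of the sum at $Z=Q$ has mean $(w/n)P^\top$. Thus one core supplies $T$ estimates of the transpose. The saving comes from proving that their errors average out.

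We use two standard facts; see Ref. [16]. First, the unit sphere of $R^k$ has a $1/4$-net of at most $9^k$ points, and the norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on that net. Second, if $G$ has $h$ rows and independent $\mathcal N(0,1/h)$ entries, then $\xi=\operatorname{tr}(WGVG^\top)-\operatorname{tr}W\operatorname{tr}V/h$ satisfies
$$\mathbb Ee^{\theta\xi}\le\exp\big(2\theta^2\|W\|_F^2\|V\|_F^2/h^2\big),\qquad |\theta|\le \frac{h}{4\|W\|\|V\|}. \tag{8}$$
This follows by diagonalizing the symmetric part of $W\otimes V^\top/h$.

**Lemma 2.2** Let $\Psi(Z)$ be a segment, or $Z$ times a segment with $j<T$, containing $\ell$ factors $Z$. The matrix $G_0$ may be widened to $2w$ columns. Let $\delta\le\zeta\le1$, and let $U$ be a fixed matrix with $k\le2c_1\zeta^2d$ orthonormal columns. For $Z,Z'\in\{P,Q\}$, with probability at least $1-6e^{-w}$,
$$\|U^\top\Psi(Z)^\top\Psi(Z')U-\langle Z,Z'\rangle^\ell I\|\le\zeta .$$

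**Proof** Fix unit vectors $u,v$ and pass them through the successive steps $(u,v)\mapsto(ZGu,Z'Gv)$. There may be a last step $(u,v)\mapsto(Gu,Gv)$.

Divide $\|u\|^2$, $\|v\|^2$ and $u^\top v$ by the appropriate powers of $\langle Z,Z\rangle$, $\langle Z',Z'\rangle$ and $\langle Z,Z'\rangle$. This gives three martingales, and by Eq. (4) the divisors lie in $[1,e^5]$. Stop when one of them differs from its initial value by more than $\zeta/(2e^5)$.

Before stopping, both vectors have norm at most $C$. By Eq. (8), the increments in an ordinary step have conditional moment generating function at most $\exp(C\theta^2/n)$ for $|\theta|\le cn$. For the last step the bound is $\exp(C\theta^2/d)$ for $|\theta|\le cd$.

Since $T/n\le1/d$, Chernoff's inequality with $\theta=\pm c\zeta d$ bounds the probability of stopping by $6\exp(-c\zeta^2d)$. A union bound over $81^k$ pairs of net points in the range of $U$ proves the lemma when $c_1$ is small. ∎

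**Lemma 2.3** Suppose that $\widehat\Phi=\Phi+\Xi$ in each chain, where the entries of the matrices $\Xi$ are independent $\mathcal N(0,\pi/(2d))$ variables, independent of the chains. With probability at least $1-e^{-w/2}$, for all chains and segments,
$$\|Y(Q)-P^\top\|\le C\delta,\qquad \|\widehat\Phi\|\le C,\qquad \|\Psi(Q)\|\le C\sqrt T. \tag{9}$$

**Proof** We shall exclude polynomially many events in $n$, each of probability at most $Ce^{-w}$. By Eq. (5), their total probability is at most $e^{-w/2}$.

Split the domain of a segment into $O(n/d)$ coordinate subspaces of dimension at most $c_1d$. Lemma 2.2 with $\zeta=1$ bounds the segment by $C$ on each of them. Therefore
$$\|\Psi(Q)\|^2\le Cn/d\le CT. \tag{10}$$
The same lemma bounds $\|\Phi\|$, and the usual estimate for Gaussian matrices bounds $\|\Xi\|$. It remains to prove the first inequality of Eq. (9).

*Step 1: separating the two forward passes.* In each chain take an independent copy $G_0'$ of $G_0$, and put
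$$F_t=R_t(P),\qquad F_t'=G_{t-1}Q\cdots Q(G_0\pm G_0').$$
The average of $F_t'$ over the two signs is $R_t(Q)$. It therefore suffices to fix one sign for all chains and prove
$$\Big\|\sum F_t'\widehat\Phi^\top L_t(Q)-\Lambda P^\top\Big\|\le C\delta\Lambda. \tag{11}$$

Let $W_t=[PF_t,\ QF_t']$ for $t\ge1$, and let $W_0=\begin{pmatrix}I&I\\0&\pm I\end{pmatrix}$. Then $[F_t,F_t']=G_{t-1}W_{t-1}$, where $G_0$ is read as $[G_0,G_0']$. Lemma 2.2 gives
$$\left\|W_t^\top W_t-\begin{pmatrix}I&I\\ I&2\alpha^tI\end{pmatrix}\right\|\le C\delta,\qquad 0\le t\le T. \tag{12}$$
Consequently $\|W_t\|\le C$ and $W_t^\top W_t\succeq I/4$. The latter bound is the purpose of introducing $G_0'$. For $t\ge1$, the orthogonal projector $\Pi_t$ onto the range of $W_t$ thus satisfies
$$\Pi_t\preceq4W_tW_t^\top=4\big(PF_tF_t^\top P^\top+QF_t'F_t'^\top Q^\top\big). \tag{13}$$

*Step 2: sums over the forward passes.* We claim that
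$$\Big\|\sum F_t'F_t^\top-\Lambda I\Big\|\le C\delta\Lambda,\qquad \Big\|\sum F_t'F_t'^\top\Big\|+\Big\|\sum\Pi_t\Big\|\le C\Lambda. \tag{14}$$
Fix unit vectors $y,b$, and reveal the matrices of each chain in increasing order. Writing $W_{t-1}=[D,D']$, we have
$$y^\top F_t'F_t^\top b=\operatorname{tr}\big(by^\top G_{t-1}D'D^\top G_{t-1}^\top\big).$$
Its conditional mean is $(y^\top b)\operatorname{tr}(D^\top D')/n$. Under Eq. (12), these means add up to $\Lambda y^\top b+O(\delta\Lambda)$.

Multiply each centered term by the indicator of $\|W_{t-1}\|\le C$. This indicator is known before $G_{t-1}$ is revealed, and it equals one under Eq. (12). By Eq. (8), the resulting sum has moment generating function at most
$$\exp(C\theta^2KTw/n^2)=\exp(C\theta^2\Lambda/n),\qquad |\theta|\le cn.$$
Its absolute value exceeds $\delta\Lambda$ with probability at most $2\exp(-c\delta^2\Lambda n)$. For large $C_1$, a union bound over $81^n$ pairs proves the first part of Eq. (14). The same argument bounds $\sum F_tF_t^\top$ and $\sum F_t'F_t'^\top$ by $C\Lambda$, and Eq. (13) completes the claim.

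*Step 3: the part on the range of $\Pi_t$.* Let $U_t$ be an orthonormal basis of this range. It has at most $2w$ columns and is independent of $G_t,\dots,G_T$. By Lemma 2.2,
$$\|U_t^\top L_t(P)^\top L_t(Q)U_t-I\|\le\delta,\qquad \|L_t(Q)U_t\|\le C.$$
Since $\Xi$ is independent of $L_t(Q)U_t$, the Gaussian norm estimate also gives
$$\|\Xi^\top L_t(Q)U_t\|\le C\sqrt{w/d}\le C\delta.$$
Now $\Phi=L_t(P)PF_t$ and $\Pi_tPF_t=PF_t$. Hence
$$\widehat\Phi^\top L_t(Q)\Pi_t=F_t^\top P^\top+\Delta_t\Pi_t,\qquad \|\Delta_t\|\le C\delta .$$
The Cauchy–Schwarz inequality and Eq. (14) give $\|\sum F_t'\Delta_t\Pi_t\|\le C\delta\Lambda$. Using Eq. (14) again, we obtain
$$\Big\|\sum F_t'\widehat\Phi^\top L_t(Q)\Pi_t-\Lambda P^\top\Big\|\le C\delta\Lambda. \tag{15}$$

*Step 4: the complementary part.* For $t\ge1$ we may generate the chain recursively as
$$G_t=G_t^{(1)}\Pi_t+G_t^{(2)}(I-\Pi_t),$$
using independent copies $G_t^{(1)},G_t^{(2)}$. This preserves its distribution, because $\Pi_t$ depends only on earlier matrices. None of $F_t,F_t',\Pi_t,\widehat\Phi$ depends on the matrices $G^{(2)}$.

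Condition on everything except the matrices $G^{(2)}$, and reveal these in *decreasing* order in each chain. For $t<T$,
$$y^\top F_t'\widehat\Phi^\top L_t(Q)(I-\Pi_t)b=y^\top F_t'\widehat\Phi^\top L_{t+1}(Q)\,Q\,G_t^{(2)}(I-\Pi_t)b.$$
Conditionally on what has been revealed, this is a centered Gaussian variable with variance at most
$$n^{-1}\|F_t'^\top y\|^2\|\widehat\Phi\|^2\|L_{t+1}(Q)Q\|^2.$$
Outside the excluded events, Eq. (10) bounds this by $C\|F_t'^\top y\|^2/d$. The same holds for $t=T$, since the entries of $G_T$ have variance $1/d$. By Eq. (14), the conditional variances then add up to at most $v=C\Lambda/d$.

For a martingale with conditionally Gaussian increments, the probability that its absolute value exceeds $a$ while its total conditional variance is at most $v$ is at most $2e^{-a^2/(2v)}$. Take $a=\delta\Lambda$. By Eq. (5), this probability is at most $2e^{-cC_1n}$. A union bound over the net yields
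$$\Big\|\sum F_t'\widehat\Phi^\top L_t(Q)(I-\Pi_t)\Big\|\le2\delta\Lambda .$$
Together with Eq. (15), this proves Eq. (11). ∎

**Proof of Theorem 2.1** We must replace the Gaussian matrices by a short seed and the cores by discrete data.

*Moments.* Let $p=2\lceil3\ln n\rceil$. Let $\mathcal M$ be one of the at most $n^2$ matrices in Eq. (9), and let $\beta\ge\delta$ be its bound there. Its entries are affine in the entries of the $\Xi$, and are polynomials of degree at most $2T+2$ in those of the chains.

Bounding every factor by $n$ times its largest entry gives $\mathbb E\|\mathcal M\|^{2p}\le n^{CTp}$. Lemma 2.3, the Cauchy–Schwarz inequality and Eq. (5) imply
$$\mathbb E\operatorname{tr}(\mathcal M^\top\mathcal M)^{p/2}\le n\big(\beta^p+n^{CTp}e^{-w/4}\big)\le2n\beta^p. \tag{16}$$
The left side is unchanged if the entries of all the chains are only $k$-wise independent, where $k=p(2T+2)$.

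*The seed.* There are at most $n^3$ such entries. Choose $\theta_0,\dots,\theta_{k-1}$ independently and uniformly in $[0,1)$, and put
$$u_i=\sum_{l<k}\theta_l\,i^l\pmod 1,\qquad 1\le i\le n^3.$$
Any $k$ of these variables are independent and uniform, because a nonsingular integer Vandermonde matrix preserves uniform measure on the torus. Generate the $i$th entry by applying the appropriate Gaussian quantile function to $u_i$.

*Rounding.* Form $\widehat\Phi$ by rounding each entry of $\Phi$, independently and without bias, to an adjacent multiple of $d^{-1/2}$. Given the seed, a rounding error $e$ has mean zero and $|e|\le d^{-1/2}$. For convex $\varphi$ and a standard Gaussian $g$,
$$\mathbb E\varphi(e)\le\tfrac12\varphi(d^{-1/2})+\tfrac12\varphi(-d^{-1/2})\le\mathbb E\varphi\big(\sqrt{\pi/(2d)}\,g\big).$$
The second inequality is Jensen's inequality, conditioned on the sign of $g$. The trace in Eq. (16) is convex in each entry of $\Xi$, so Eq. (16) also holds for the actual rounding errors. By Markov's inequality, Eq. (9) holds with larger constants, except with probability $2n^{-3}$.

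*Length of the string.* The matrices $\sqrt d\,\widehat\Phi$ contain $Kwd$ integers. Since $\mathbb E\|\Phi\|_F^2=w$, the expected sum of their squares is at most $2Kwd$. The encoder starts afresh if this sum exceeds $4Kwd$. This at most doubles every failure probability and the expected work. Signed unary coding of the accepted integers takes at most
$$4Kwd\le C\eta^{-2}\omega^2N^2$$
bits.

Store also the first $\lceil C_2k\ln n\rceil$ binary digits of each $\theta_l$. Except with probability $2n^{-3}$, all $u_i$ lie in $[n^{-6},1-n^{-6}]$. In that case truncation changes each Gaussian entry by at most $n^{-C_3T}$, where $C_3$ is as large as we wish if $C_2$ is large. With the stored cores held fixed, these changes are amplified by at most $n^{CT}$. Hence Eq. (9) survives truncation. The seed takes $O(T^2\ln^3n)=O(N)$ bits, and the total failure probability is at most $8n^{-3}\le1/N$.

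One attempt of the encoder uses $N$ products to find $\mu$, and $KwT\le C(\eta\omega)^{-2}N$ products to find the cores.

*The decoder.* Let $X(A)$ be the leading $N\times N$ block of $Y(\tilde A)$, divided by the last diagonal entry of $Y(\tilde A)$. Put $X(A)=0$ if that entry vanishes. Evaluate Eq. (7) term by term, regenerating the Gaussian entries when needed. This takes $O(1)$ work vectors and at most $2KT^2\le C\eta^{-4}\omega^{-6}$ products with $A$.

Since $Y$ is homogeneous, $Y(\tilde A)$ is a positive multiple of $Y(Q)$. Write $Y(Q)=P^\top+\mathcal E$, and let $\mathcal E'$ be the leading block of $\mathcal E$. Then
$$X(A)=\frac{J^\top+\mu\mathcal E'}{1+\mu\mathcal E_{nn}},\qquad \|X(A)-J^\top\|\le4\|\mathcal E\|\le\eta \tag{17}$$
when $c_0$ is small. This proves (a).

For (b), use Eq. (9) with $A=J$, so that $Q=P$. Let $\beta=C\sqrt T$ bound the segments. If $\|E\|\le1/(\beta T)$, expansion in $E$ gives
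$$\|\Psi(P+E)-\Psi(P)\|\le\beta\big((1+\beta\|E\|)^T-1\big)\le2\beta^2T\|E\|.$$
As $KT/\Lambda=n/w\le CT\delta^{-2}$, it follows that
$$\|Y(P+E)-Y(P)\|\le C\delta^{-2}T^{7/2}\|E\|.$$
For $E=(\tilde A-\tilde J)/\mu$ and $\|A-J\|\le c\eta^3\omega^7$, this is at most $\delta$. Now Eq. (17) applies with $P+E$ in place of $Q$. ∎

At fixed accuracy, the storage in Theorem 2.1(a) is optimal up to a constant factor, even if a number of products proportional to $N$ is allowed.

**Theorem 2.4** Let $N\ge C$ and $0<\omega\le1/2$. Suppose that a scheme uses $S$ bits and at most $m\le N/20$ products. Suppose that, whenever $\|J\|\le1$, $\|A-J\|\le\omega$ and $\|b\|=1$, its output is within $1/10$ of $J^\top b$ with probability at least $2/3$. Then
$$S\ge\omega^2N^2/800 .$$

**Proof** Let $G,G'$ be independent standard Gaussian $N\times N$ matrices, with common law $\gamma$. For $0<t\le\tau:=\omega^2/100$, put
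$$Z=e^{-t}G+\sqrt{1-e^{-2t}}\,G',\qquad J=\frac{G}{3\sqrt N},\qquad A=\frac{Z}{3\sqrt N}.$$
Choose $b$ independently and uniformly among the coordinate vectors. Extend the encoder arbitrarily to $\|J\|>1$.

Fix the shared randomness, in which we include all random choices of the scheme. Given a string of probability $\pi_0>0$, the density of $G$ with respect to $\gamma$ is an indicator divided by $\pi_0$. Its relative entropy is $\ln(1/\pi_0)$. The conditional density $g_t$ of $Z$ is its Ornstein–Uhlenbeck evolution. It is smooth, positive and bounded, with bounded gradient.

Write $\Sigma=\nabla\ln g_t$. De Bruijn's identity [17] states that
$$\int_0^\infty\!\!\int\|\Sigma\|_F^2\,g_t\,d\gamma\,dt=\ln(1/\pi_0).$$
The average of the right side over strings is at most $S\ln2$. We may therefore fix $t\in(0,\tau]$ such that, averaging also over the shared randomness,
$$\mathbb E\|\Sigma(Z)\|_F^2\le S/\tau. \tag{18}$$

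Count the output as one more query. After orthogonalizing and padding, we may assume that the queries are orthonormal vectors $v_1,\dots,v_{m+1}$ whose span contains the output. Put $a_i=b^\top Zv_i$.

Fix the string, the shared randomness and $b$. Under $\gamma$, conditionally on the first $i-1$ answers, $v_i$ is fixed and $Z$ is standard Gaussian on the complement of the earlier queries. Integration by parts in the direction $bv_i^\top$ gives
$$\int a_i^2g_t\,d\gamma=1+\int a_i\,(b^\top\Sigma v_i)\,g_t\,d\gamma .$$
Thus $\mathbb Ea_i^2\le2+\mathbb E(b^\top\Sigma v_i)^2$. The matrix $\Sigma(Z)$ does not depend on $b$. Bessel's inequality and Eq. (18) now give
$$\mathbb E\sum_ia_i^2\le2(m+1)+\mathbb E\|\Sigma^\top b\|^2\le\frac N8+\frac S{\tau N}. \tag{19}$$

With probability tending to one as $N\to\infty$, we have $\|G\|,\|G'\|\le3\sqrt N$ and $\|A^\top b\|\ge0.3$. On this event, $\|J\|\le1$ and $\|A-J\|\le t+\sqrt{2t}\le0.15\,\omega$. So, with probability at least $1/2$, this event occurs and the output is within $0.175$ of $A^\top b$. In that case
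$$\sum_ia_i^2\ge9N(0.3^2-0.175^2)\ge N/2 .$$
The left side of Eq. (19) is therefore at least $N/4$, which proves the theorem. ∎

## 3 Newton-like-iterative methods

We now use $B_k^{-1}=X(A_k)/2$ in Eq. (2). The matrix $B_k$ is never formed. A reference matrix of condition number at most $\kappa$ can be scaled, together with $f$, so that
$$\|J\|\le1,\qquad \|J^{-1}\|\le\kappa. \tag{20}$$

**Theorem 3.1** Let Eq. (20) hold, let $0<\varepsilon\le1$, and let $N\ge C\kappa^{12}\varepsilon^{-3}$. There is a scheme with at most $\varepsilon N^2$ bits whose decoder applies a matrix $B^{-1}$, depending on $A$, with at most $C\kappa^{10}\varepsilon^{-3}$ products with $A$ and $O(1)$ work vectors. The estimate
$$\|I-B^{-1}A\|\le1-\frac1{8\kappa^2} \tag{21}$$
holds with probability at least $1-1/N$ in each of the following senses:

(a) for any one fixed $A$ with $\|A-J\|\le c\,\varepsilon^{1/2}\kappa^{-1}$;

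(b) simultaneously for all $A$ with $\|A-J\|\le c\,\varepsilon^{7/2}\kappa^{-10}$.

**Proof** Apply Theorem 2.1 with $\eta=1/(8\kappa)$ and $\omega=c\sqrt\varepsilon/\kappa\le\eta$. This gives the stated costs and tolerances. Write $X=X(A)$. On the event of success,
$$\|X\|\le\frac98,\qquad \|X-A^\top\|\le\frac1{4\kappa},\qquad \|Av\|\ge\frac7{8\kappa}\|v\|\quad\text{for all }v .$$
Hence $v^\top XAv\ge\frac57\|Av\|^2$, and in particular $X$ is nonsingular. With $B^{-1}=X/2$,
$$\|v-B^{-1}Av\|^2\le\|v\|^2-\Big(\frac57-\frac{81}{256}\Big)\|Av\|^2\le\Big(1-\frac1{4\kappa^2}\Big)\|v\|^2 .$$
This implies Eq. (21). ∎

Thus $C\kappa^{12}\varepsilon^{-3}$ products halve the error for every right-hand side. A power of $1/\varepsilon$ is unavoidable. The next proof combines the idea of Yao's bound for inverting permutations [18] with the random orthogonal matrices used in Ref. [6].

**Theorem 3.2** Let $N\ge C$ and $1\le m\le N/8$. Suppose that a scheme uses $S$ bits and at most $m$ products. Suppose that for each orthogonal $A=J$, with probability at least $1/2$, it returns for every unit vector $b$ a vector $x$ with $\|Ax-b\|\le1/2$. Then $Sm\ge cN^2$.

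**Proof** Let $A$ be Haar distributed, and put $k=\lfloor N/(4(m+1))\rfloor\ge N/(16m)$. Fix the shared randomness and an arbitrary string. Run the decoder on $e_1,\dots,e_k$, and query its outputs too. After padding, the queries span a space $V$ of dimension $k(m+1)\le N/4$.

The answer to each new orthonormal query is uniform on the unit sphere orthogonal to the previous answers. Hence $AV$ is a uniformly distributed subspace. Let $\Pi$ be its projector, and put $F=\|\Pi[e_1,\dots,e_k]\|_F$. Success implies $F\ge\sqrt{3k}/2$, whereas $\mathbb EF\le\sqrt k/2$.

Represent the subspace as a Haar rotation of a fixed one. Then $F$ is a 1-Lipschitz function on $SO(N)$ in the Frobenius metric. Such a function exceeds its mean by $a$ with probability at most $e^{-cNa^2}$ [19]. Each string therefore succeeds with probability at most $e^{-ckN}$. A union bound gives $1/2\le2^Se^{-ckN}$, and the result follows. ∎

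## 4 Convergence theorems and corollaries

The splitting of Section 3 supplies hypothesis (3). The convergence ball and the factor $q$ below are those of Wu [3, Theorem 4.2]. The bounds on storage and products are new.

**Theorem 4.1** Suppose that $f(x^*)=0$, that $f$ is continuously differentiable for $\|x-x^*\|<r$, and that $f'(x^*)$ is nonsingular. On this ball, let the nonsingular matrices $A(x)$ satisfy
$$\|A(x)^{-1}f'(x^*)\|\le\omega_1,\qquad \|A(x)^{-1}f'(x^*)-I\|\le\omega_2,$$
and assume that $\|f'(x^*)^{-1}f'(x)-I\|\le\lambda\|x-x^*\|$, where $\lambda>0$. Let $0<\nu<1$ satisfy
$$\tfrac12(1+\nu)\lambda\omega_1r+\omega_2+\nu\omega_1\le1. \tag{22}$$
Let $J,\kappa,\varepsilon,N$ be as in Theorem 3.1. Assume either that $A(x)$ is one fixed matrix satisfying the bound in part (a) of that theorem, or that every $A(x)$ satisfies the bound in part (b).

Use one string of at most $\varepsilon N^2$ bits throughout Eq. (2), with $A_k=A(x_k)$ and $M_k\ge\lceil8\kappa^2\ln(1/\nu)\rceil$. Then, with probability at least $1-1/N$, the method converges from every $x_0$ in the ball, and
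$$\|x_{k+1}-x^*\|\le q\|x_k-x^*\|,\qquad q=\tfrac12(1+\nu)\lambda\omega_1\|x_0-x^*\|+\omega_2+\nu\omega_1<1 .$$
With the smallest permitted $M_k$, an outer step needs one value of $f$, $O(1)$ work vectors, and at most $C\kappa^{12}\varepsilon^{-3}\ln(2/\nu)$ products with $A_k$.

**Proof** On the event of Theorem 3.1, Eq. (21) gives Eq. (3). Put $e_k=x_k-x^*$. Integration of $f'$ along the line from $x^*$ to $x_k$ gives
$$f(x_k)=f'(x^*)(e_k+z_k),\qquad \|z_k\|\le\lambda\|e_k\|^2/2.$$
By Eq. (2), $e_{k+1}=e_k-(I-H_k^{M_k})A_k^{-1}f(x_k)$. Therefore
$$\|e_{k+1}\|\le\big(\omega_2+\nu\omega_1+\tfrac12(1+\nu)\lambda\omega_1\|e_k\|\big)\|e_k\|. \tag{23}$$
The convergence follows from Eq. (22) by induction, and the costs follow from Theorem 3.1. ∎

For a fixed matrix $A(x)$, the radius in Eq. (22) does not depend on $\varepsilon$. For the exact Jacobian we obtain the following result.

**Corollary 4.2** Let $f$ satisfy the assumptions of Theorem 4.1. Suppose that $J=f'(\bar x)$ satisfies Eq. (20) for some $\bar x$ in the ball, that $0<\varepsilon\le1$ and $N\ge C\kappa^{12}\varepsilon^{-3}$, and that
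$$\lambda r\le c\,\varepsilon^{7/2}\kappa^{-10}.$$
Take $A_k=f'(x_k)$ and $M_k\ge6\kappa^2$. With probability at least $1-1/N$, one string of at most $\varepsilon N^2$ bits, never updated, gives convergence from every point of the ball. If $M_k\to\infty$, the convergence is Q-superlinear.

**Proof** We have $\|f'(x^*)\|\le1/(1-\lambda r)\le2$, so $\|f'(x)-J\|\le4\lambda r$ on the ball. Theorem 4.1 applies with
$$\omega_1=\frac1{1-\lambda r},\qquad \omega_2=\frac{\lambda r}{1-\lambda r},\qquad \nu=\frac12 .$$
At step $k$, Eq. (23) also holds with $r$ replaced by $\|e_k\|$ in these expressions and $\nu$ replaced by $\|H_k\|^{M_k}$. Its factor then tends to zero if $M_k\to\infty$. ∎

**Remark** For fixed $\kappa$ and $0<a<1/3$, Theorems 3.1 and 3.2 show that, with $N^{2-a}$ bits, the worst-case number of products needed to halve the inner error lies between $\Omega(N^a)$ and $O(N^{3a})$. We have not determined the exact exponent. The sharp bound of Theorem 2.4 concerns transposition, and we do not claim it for every way of solving a linear system. Finally, the decoder multiplies by dense regenerated matrices, so the results give no saving in arithmetic operations.
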